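\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\def\P{\mathbb P}
\def\E{\mathbb E}

\begin{document}
\title{Failure of Self-Averaging for Minimum-Degree Matching on Some Scale-Free Random Networks, with Applications to Structural Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast matching algorithms are used to select inputs that make a large network structurally controllable. On a random network, one expects the degree distributions to determine the size of their output up to lower order terms. We show that this can fail for the minimum-degree form of the Karp-Sipser algorithm with uniform tie breaking. We study directed degree distribution (configuration) networks with parallel edges kept. Input and output degrees are independent, have the same least positive value $d\ge3$, and have power law tails of exponent $5/2$. First, under an explicit condition, we prove that the algorithm breaks the symmetry between inputs and outputs: for a linear number of initial steps it works almost entirely from the side that happens to have more half-edges. Next, we construct such distributions for which the output obeys no law of large numbers. With probability above $1/3$ it has at least $1-\epsilon$ times the maximum size, and with probability above $1/3$ it has at most $3/4+\epsilon$ times that size. Finally, we show that the expected size of the output is not a Lipschitz function of the edge set, even on networks without parallel edges.
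\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} networks are often summarized by their degree distributions. For many purposes this loses little, because the quantity of interest is \emph{self-averaging}: almost all large networks with the given distributions produce nearly the same value per vertex. The size of a maximum matching is such a quantity \cite{BLS}, and so is the minimum number of controllers needed for structural controllability \cite{Lin,Liu}. In practice, a maximum matching is often replaced by the output of a fast heuristic. We ask whether the number of controllers prescribed by the heuristic is self-averaging too.

Earlier work points to a positive answer. The algorithm of Karp and Sipser \cite{KS} has a deterministic limit on Erdos-Renyi networks \cite{KS,AFP} and on several classes of networks with given degrees \cite{BF,BG}. The same holds for the minimum-degree rule of Tinhofer \cite{Tin} on cubic networks \cite{FRS}, and for other greedy matching rules under moment conditions \cite{NPS,DMR}. For greedy independent sets, it holds even with heavy tailed degrees \cite{BJL}. Closest to our work, Faradonbeh, Tewari and Michailidis \cite{FTM} study the minimum-degree rule on directed networks under the name $KS$, which we adopt. They state that the size of its output changes by at most one when an edge is added \cite[Lemma 2]{FTM}. From this they infer concentration, and they assert asymptotic optimality for all degree distributions with finite mean \cite[Remark 2]{FTM}.

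We show that the answer for $KS$ is negative. In the pairing model with parallel edges kept, there is a fixed pair of power law degree distributions for which $KS$ prescribes either at most $0.51n$ or at least $0.58n$ controllers, each with probability above $1/3$. The outcome is decided by the sign of the difference between the total input and output degrees, although this difference is only of order $n^{2/3}$. We also show that the Lipschitz property stated in \cite{FTM} fails for $KS$, with or without parallel edges.

Suboptimality by itself is known in other settings. Besser and Poloczek \cite{BP} construct bipartite networks on which the minimum-degree rule performs poorly, and Brandenberger et al.\ \cite{BCSS} give block models on which the original Karp-Sipser algorithm is not optimal. We know of no earlier example in which a matching heuristic has fluctuations of order $n$ on a degree distribution network. The nearest phenomena are the lack of self-averaging found by Riordan and Warnke \cite{RW} in certain Achlioptas processes, and monopoly in urns with feedback \cite{DFM}. Our proofs borrow two devices: exponential clocks on half-edges, as in Janson and Luczak \cite{JL}, and the critical interval argument used by Bohman, Frieze and Lubetzky \cite{BFL}.

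\subsection{Controllers and Matchings}

A linear system $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ defines a directed network, which has an edge $i\to j$ whenever $A_{ji}\neq0$. The system is structurally controllable if it is controllable for some choice of the nonzero entries \cite{Lin}. We represent the network as a bipartite one, with two copies $L,R$ of the vertex set and with $i\to j$ joining $i\in L$ to $j\in R$. Any matching $M$ yields a structurally controllable system with $\max\{1,n-|M|\}$ controllers, and a maximum matching $M^*$ yields the least possible number \cite{Liu}. We therefore state our results in terms of matchings.

Section \ref{RN} describes the random networks and Section \ref{alg} the algorithm. Section \ref{ex} presents two families of examples, and Section \ref{main} contains the main results. Proofs are in the appendices.

{\bf Notations:} The letter $S$ stands for either side, $L$ or $R$. An event holds \emph{whp} if its probability tends to one as $n\to\infty$. We write $G-u$ for $G$ with all edges at $u$ removed. The letters $c,C$ denote positive constants that may change from line to line. Integer parts of step counts are omitted.

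\section{Random Networks}\label{RN}

Let $|L|=|R|=n$. Give each vertex $v$ a number $d_v$ of half-edges, and put $N_S=\sum_{v\in S}d_v$. In the {\bf pairing model}, we discard $|N_R-N_L|$ uniformly chosen half-edges from the side that has more, and pair the remaining half-edges of $L$ with those of $R$ uniformly at random. The {\bf Degree Distribution} network $DD(p_R,p_L)$ is the pairing model in which all $d_v$ are independent, with law $p_R$ on $R$ (input degrees) and law $p_L$ on $L$ (output degrees).

Parallel edges are kept and counted in degrees. The definition in \cite{FTM} merges them, while the transition probabilities used in its analysis \cite[Appendix E]{FTM} are those of the pairing model. Let $D_S$ have law $p_S$.

\begin{deff}
The pair $(p_R,p_L)$ is {\bf admissible} if the two laws have the same mean $\mu$ and the same least positive value $d\ge3$, and $\P(D_S\ge x)\sim c_Sx^{-3/2}$ as $x\to\infty$, with $c_R,c_L>0$. For such a pair define
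$$a_S=\frac{3\sqrt\pi\,c_S}{\mu^{3/2}},\qquad \lambda_R=\binom d2p_R(d)\,a_L^2,\qquad \lambda_L=\binom d2p_L(d)\,a_R^2 .$$
\end{deff}

These are the tails of a power law $k^{-5/2}$. We will condition on the degrees, and the next definition lists what we need from them.

\begin{deff}
Let $T_S(x)=|\{v\in S:d_v\ge x\}|$. Deterministic degree sequences, indexed by $n$, are {\bf typical} for an admissible pair if on both sides:
\begin{itemize}
\item[(D1)] no degree lies in $\{1,\dots,d-1\}$;
\item[(D2)] $T_S(x)\le Knx^{-3/2}$ for all $x\ge1$, with $K$ independent of $n$;
\item[(D3)] $T_S(x)=(1+o(1))\,n\P(D_S\ge x)$ uniformly for $1\le x\le n^{2/3}/\log n$.
\end{itemize}
\end{deff}

\begin{lem}\label{iid}
For $DD(p_R,p_L)$ with an admissible pair,
$$\P(N_R>N_L)\to\rho:=\frac12-\frac{2}{3\pi}\arctan\frac{c_R-c_L}{c_R+c_L}\in\Big(\frac13,\frac23\Big),\qquad \P(N_L>N_R)\to1-\rho .$$
Moreover, if a property holds whp for all typical sequences with $|N_R-N_L|\to\infty$, then it holds whp for $DD(p_R,p_L)$.
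\end{lem}

\section{The Matching Algorithm}\label{alg}

Algorithm \ref{ks} is the algorithm $KS$ of \cite{FTM}, with all choices made uniformly, as they are in the differential equations of \cite[Appendix F]{FTM}. It differs from the original algorithm of \cite{KS}, which picks a random edge when no vertex has degree one.

\begin{algorithm}
\caption{{\bf: Minimum-Degree Karp-Sipser ($KS$)}\\ Input: $G=(L,R,E)$\\ Output: matching $M_{KS}(G)$}\label{ks}
\begin{algorithmic}
\State $M_{KS}\gets\emptyset$
\While{an edge remains}
\State choose $v$ uniformly among the vertices of $L\cup R$ of least positive degree
\State choose an edge $\{v,u\}$ uniformly among the edges at $v$
\State add it to $M_{KS}$ and delete $v$ and $u$
\EndWhile
\end{algorithmic}
\end{algorithm}

We call $v$ the \emph{pivot} of the step and $u$ its \emph{target}. An \emph{$S$-step} is a step whose pivot lies in $S$.

The algorithm contains a feedback. An $R$-step deletes a target in $L$, which tends to have a large degree. This lowers many degrees in $R$ and invites further $R$-steps. Informally, $tn$ such steps remove a fraction $a_L\sqrt t$ of all edges when $t$ is small. About $\lambda_Rtn$ vertices of $R$ then have degree $d-2$ or have already been used. So the stock of possible pivots in $R$ grows by $\lambda_R-1$ per $R$-step, and likewise for $L$. The same $R$-steps create only order $t^2n$ vertices of degree $d-2$ in $L$. This suggests that the trailing side cannot catch up unless its growth rate is at least twice that of the leading side. Theorem \ref{break} confirms this.

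\section{Examples}\label{ex}

{\bf Pure power laws.} Let $p_R(k)=p_L(k)$ be proportional to $k^{-5/2}$ for $k\ge d$. Since $\sum_{k\ge d}k^{-3/2}\le2(d-\frac12)^{-1/2}$, for every $d\ge3$ we have
\begin{equation}\label{pure}
\lambda_R=\lambda_L=\frac{2\pi(d-1)d^{-3/2}}{\big(\sum_{k\ge d}k^{-3/2}\big)^3}\ge\frac\pi4(d-1)\Big(1-\frac1{2d}\Big)^{3/2}>1 .
\end{equation}

{\bf Small vertices and hubs.} In the second family, it matters which side leads. Take positive numbers $\sigma_R,\sigma_L,h_R,h_L$ with
$$h_L<\sigma_R,\qquad h_R<\sigma_L,\qquad \sigma_L+h_L\le1,\qquad \sigma_R+h_R<1,\qquad w:=\Big(\frac{h_R\sigma_R}{h_L\sigma_L}\Big)^{1/2}\le1 .$$
Let $\P(Z_L>y)=(3y)^{-3/2}$ for $y\ge1/3$. Let $Z_R$ be a copy of $Z_L$ with probability $w$, and equal to $1$ otherwise. Both variables have mean one. For large $d$, set
\begin{equation}\label{family}
D_S=\begin{cases}d&\text{with probability }\sigma_S\quad(\text{a \emph{small} vertex}),\\ \lceil d^2Z_S/h_S\rceil&\text{with probability }h_S\quad(\text{a \emph{hub}}),\\0&\text{otherwise.}\end{cases}
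\end{equation}
Both means are $d^2+O(d)$. We make them equal by multiplying the probability of a hub in $R$ by a factor $1+O(1/d)$ and adjusting $p_R(0)$. The resulting pair is admissible, and every hub has degree at least $d^2/3$. Define
$$m_-=h_L+(\sigma_R-h_L)(1-e^{-\sigma_L}),\qquad m_+=\min\Big\{\sigma_R,\ h_L+\sigma_R\big(1-\exp(-\sigma_Le^{-\sigma_R})\big)\Big\}.$$

We will take $h_R$ very small. A good matching then joins small vertices to each other where possible, and saves the hubs of $L$ for the remaining small vertices of $R$. When $L$ leads, $KS$ does this. When $R$ leads, it spends the hubs of $L$ on small vertices regardless of whether they have a small neighbor. As a numerical example,
\begin{equation}\label{numbers}
\sigma_R=\tfrac12,\quad\sigma_L=0.66,\quad h_L=\tfrac13\qquad\text{give}\qquad m_-=0.4138\ldots,\quad m_+=0.4982\ldots
\end{equation}

\section{The Algorithm in Random Networks}\label{main}

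We begin with the early part of the run for general admissible pairs. We then treat the final matching for the family \eqref{family}, and lastly the effect of small changes to the network.

\subsection{Admissible Degree Distributions}

\begin{thm}[Symmetry breaking]\label{break}
Let $(p_R,p_L)$ be admissible, with $\lambda_R,\lambda_L>1$ and
$$\frac12<\frac{\lambda_L-1}{\lambda_R-1}<2 .$$
For every $\beta\in(1,2)$ there is $t_*>0$ such that the following holds whp for $KS$ on $DD(p_R,p_L)$. The run lasts at least $t_*n$ steps, and for every $t\in[n^{-1/3},t_*]$, at most $t^\beta n$ of the first $tn$ pivots lie on the side with the smaller total $N_S$.
\end{thm}

\begin{remark}
By \eqref{pure}, the theorem covers every pure power law with exponent $5/2$ and minimum degree at least three. Both the model and the algorithm are then symmetric in $L$ and $R$. Yet a typical run is not, and each side leads with probability tending to $1/2$.
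\end{remark}

\subsection{Size of the Matching}

\begin{thm}[Two outcomes]\label{two}
Fix $0<h_L<\sigma_R<1$, $0<\sigma_L\le1-h_L$ and $\epsilon>0$. Take $h_R$ sufficiently small and then $d$ sufficiently large in \eqref{family}. Then whp $G=DD(p_R,p_L)$ satisfies $m_+-\epsilon\le|M^*(G)|/n\le\sigma_R+\epsilon$ and
$$\frac{|M_{KS}(G)|}{n}\le m_-+\epsilon\quad\text{if }N_R>N_L,\qquad\qquad\frac{|M_{KS}(G)|}{n}\ge m_+-\epsilon\quad\text{if }N_L>N_R .$$
The same holds for all typical sequences with $|N_R-N_L|\to\infty$.
\end{thm}

The values \eqref{numbers} give the numbers of controllers quoted in the introduction. If instead $\sigma_L=\log2$ and $h_L=\sigma_R/2$, then $m_-=\frac34\sigma_R$, while $m_+/\sigma_R\to1$ as $\sigma_R\to0$. With Lemma \ref{iid}, this proves the following.

\begin{cor}[No law of large numbers]\label{nolln}
For every $\epsilon>0$ there is an admissible pair such that, for $G=DD(p_R,p_L)$ and all large $n$,
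$$\P\Big(|M_{KS}(G)|\ge(1-\epsilon)|M^*(G)|\Big)>\frac13,\qquad\P\Big(|M_{KS}(G)|\le\big(\tfrac34+\epsilon\big)|M^*(G)|\Big)>\frac13 ,$$
and the variance of $|M_{KS}(G)|$ is of order $n^2$.
\end{cor}

\subsection{The Lipschitz Property}

An imbalance of order $n^{2/3}$ is far more than is needed to decide the outcome. A bounded one suffices.

\begin{thm}[One vertex decides]\label{vertex}
For every $\epsilon>0$ there are an admissible pair, typical sequences with $N_L=N_R$, a constant $K$, and vertices $u\in L$, $v\in R$ of degree $K$ with the following property. For the pairing model $G$ and all large $n$, with probability at least $1-\epsilon$,
$$|M_{KS}(G-u)|\le\big(\tfrac34+\epsilon\big)|M^*(G)|\qquad\text{and}\qquad|M_{KS}(G-v)|\ge(1-\epsilon)|M^*(G)| .$$
\end{thm}

Let $f(G)$ be the expected value of $|M_{KS}(G)|$ over the choices of the algorithm. The networks $G-u$ and $G-v$ differ in at most $2K$ edges, and $|M^*(G)|$ is of order $n$. Hence a single edge can change $f$ by order $n$ in a network with $O(n)$ edges. Our last result shows that $f$ is unstable in the absence of parallel edges as well.

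\begin{thm}[Networks without parallel edges]\label{simple}
For every $\nu>0$ there is $\Delta$ such that, for all large $n$, there are two networks $G,G'$ with $|L|=|R|=n$, no parallel edges and all degrees at most $\Delta$, which differ in at most $\nu n$ edges and satisfy $f(G')-f(G)\ge0.08\,n$. In particular, $f$ has no finite Lipschitz constant on networks without parallel edges.
\end{thm}

\section{Conclusion}

The degree distributions determine how many controllers a random network needs, but they need not determine how many $KS$ prescribes. For the scale-free networks studied here, the two sides compete to supply the pivots, and a negligible head start decides the competition. For suitable distributions, this changes the final matching by almost a quarter of the maximum size.

Several questions remain. We have bounded the two outcomes, but have not shown that each converges. Theorems \ref{break}--\ref{vertex} are proved only for exponent $5/2$ and with parallel edges kept. It would be interesting to know whether $KS$ is always self-averaging when the degrees have finite variance.

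\appendices

\section{Proof of Lemma \ref{iid}}

The difference $N_R-N_L$ is a sum of $n$ independent copies of $D_R-D_L$. This variable has mean zero, and its right and left tails are asymptotic to $c_Rx^{-3/2}$ and $c_Lx^{-3/2}$. So $n^{-2/3}(N_R-N_L)$ converges to a centered stable law of index $\alpha=3/2$ and skewness $\gamma=(c_R-c_L)/(c_R+c_L)$. This law has a density, and gives mass $\frac12+\frac1{\pi\alpha}\arctan(\gamma\tan\frac{\pi\alpha}2)=\rho$ to $(0,\infty)$ \cite{Zol}. In particular, $|N_R-N_L|\ge\log n$ whp.

Condition (D1) always holds. In the range of (D3), $T_S(x)$ is binomial with mean at least $c\log^{3/2}n$. Chernoff's bound and a union bound over integers $x$ give (D3) whp, with relative error $\log^{-1/8}n$.

For (D2), put $m=nx^{-3/2}$, so that $\E T_S(x)\le Cm$. For large $K$, the probability that $T_S(x)>Km$ is at most $C/(K^2m)$ by Chebyshev's inequality. It is also at most $\P(T_S(x)>0)\le Cm$. Sum over dyadic $x$, using the first bound when $m\ge1/K$ and the second otherwise. By monotonicity of $T_S$, (D2) holds with constant $3K$ with probability $1-O(1/K)$.

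For each $n$, consider the degree sequences that meet these conditions, and choose one that maximizes the probability that the given property fails. That probability tends to zero by hypothesis. Letting $K\to\infty$ completes the proof.

\section{Proof of Theorem \ref{break}}\label{appB}

Fix typical sequences with $s:=N_R-N_L\to\infty$. Put $N=\mu n$ and $\omega=\min\{s^{1/10},\log n\}$. By (D2) and (D3), $N_S=(1+o(1))N$, all degrees are $O(n^{2/3})$, and
\begin{equation}\label{tails}
\sum_{d_v\ge y}d_v\le Cny^{-1/2},\qquad\sum_{d_v<y}d_v^2\le Cny^{1/2}\qquad(y\ge1).
\end{equation}
Define $\Psi_S(z)=\mu^{-1}\E[D_S(1-e^{-zD_S/\mu})]$. Integration by parts and dominated convergence give, as $z\to0$,
\begin{equation}\label{psi}
\Psi_S(z)=\frac1z\int_0^\infty(1-e^{-y}+ye^{-y})\,\P(D_S>\mu y/z)\,dy\sim a_S\sqrt z .
\end{equation}

{\bf Building the network during the run.} Give every half-edge two independent exponential marks: a \emph{cut mark} of mean $1$ and a \emph{target mark} of mean $\mu$. A half-edge is \emph{free} until it is paired or discarded. To \emph{cut} on side $S$ is to take the free half-edge of $S$ with the smallest cut mark.

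First cut $s$ times on $R$ and discard these half-edges. In each step, choose the pivot $v$ as in Algorithm \ref{ks}, where the degree of a vertex is its number of free half-edges. Pair a uniformly chosen free half-edge of $v$ with the free half-edge on the other side that has the smallest target mark. The owner $u$ of the latter is the target. Then pair each remaining free half-edge of $v$, and after that each one of $u$, by cutting on the opposite side.

Let $x_S$ be the cut mark of the latest half-edge cut on $S$, and $z_S$ the latest target mark used on $S$. Both start at zero and only increase. Given the history, the marks of the free half-edges exceed these thresholds by independent exponential amounts. So each partner is uniform among the free half-edges of its side, and the construction has the law of $KS$ on the pairing model. After each step, the remaining network is a uniform pairing of the free half-edges. Also, \emph{the degree of an unmatched vertex of $S$ is the number of its cut marks above $x_S$.}

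After $i$ steps, write $t=i/n$. Let $k$ and $j$ be the numbers of $R$-steps and $L$-steps so far, and $X_S$ the number of cuts on $S$, including the discarded half-edges.

When $F$ half-edges of $S$ are free, a cut raises $x_S$ by $\xi/F$, and the choice of a target raises $z_S$ by $\mu\xi/F$. For each of the four thresholds, the successive $\xi$ are independent standard exponentials. By the strong law of large numbers, whp the following holds for each fixed $\theta>0$, as long as at least $\theta N$ edges remain:
\begin{equation}\label{upper}
x_S\le(1+o(1))\frac{\max\{X_S,\omega\}}{\theta N},\qquad z_L\le(1+o(1))\frac{\max\{k,\omega\}}{\theta n},\qquad z_R\le(1+o(1))\frac{\max\{j,\omega\}}{\theta n},
\end{equation}
\begin{equation}\label{lower}
x_R\ge(1-o(1))\frac{X_R}N,\qquad z_L\ge(1-o(1))\frac kn\quad\text{if }k\ge\omega .
\end{equation}

{\bf Four functions of the marks.} Fix $\zeta>0$ and $\bar x>0$. The following functions are nondecreasing and do not depend on the run.
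\begin{itemize}
\item $V(z)$ is the total initial degree of the vertices of $R$ that have a target mark at most $z$.
\item $V^*(z)$ is the total initial degree of the vertices of $L$ that have a half-edge with target mark at most $z$ and cut mark above $2\zeta$.
\item $P_r(x)$ counts the vertices of $R$ of initial degree $d$ that have at least $r$ cut marks in $[0,x]$ and at least one above $\bar x$.
\item $Q_r(x)$ counts the vertices of $L$ of positive initial degree that have at most $d-r$ cut marks above $x$.
\end{itemize}
If $x\le x_R\le\bar x$, then at least $P_r(x)-i$ unmatched vertices of $R$ have degree in $[1,d-r]$. On the other side, $Q_r(x_L)$ counts every unmatched vertex of $L$ with degree in $[1,d-r]$. It also counts every earlier pivot in $L$ that had degree at most $d-r$ when chosen.

Suppose that all pivots so far had degree at most $d$, and put $Y=dk+V(z_R)$. A half-edge of $R$ that is neither free nor cut was used when its owner was a pivot or a target. There are at most $Y$ of these, and every cut on $L$ is paired with one of them. If $x_L\le2\zeta$, each vertex counted in $V^*(z_L)$ has a half-edge that is neither free nor cut, so this vertex is matched. The number of non-free half-edges in $R$ exceeds that in $L$ by $s$. Therefore
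\begin{equation}\label{account}
X_L\le Y,\qquad X_R\ge s,\qquad X_R\ge V^*(z_L)-Y\quad\text{if }x_L\le2\zeta .
\end{equation}
In the last inequality we have dropped a term $+s$ from the right side.

\begin{lem}\label{static}
Fix $\eta\in(0,0.01)$. The following hold whp, uniformly in the stated ranges.
\begin{itemize}
\item[(i)] For $n^{-2/3+\eta}\le z\le1$: $V(z)\le(1+o(1))N\Psi_R(z)$ and $V^*(z)\ge(e^{-2\zeta}-o(1))N\Psi_L(z)$.
\item[(ii)] $V(m/n)\le m^{2+\eta}$ for $m\ge\omega$, and $V^*(m/n)\ge m^{1.8}$ for $\omega\le m\le n^{0.35}$.
\item[(iii)] For $1\le r<d$, $nx^r\ge\omega$ and $x\le\min\{\bar x,1/d\}$: $P_r(x)\ge(1-o(1))\,np_R(d)\binom drx^re^{-dx-\bar x}$.
\item[(iv)] For $1\le r\le d$, $nx^r\ge\omega$ and $x\le1$: $Q_r(x)\le2n(dx)^r/r!$. For $r=2$ we also have, in this range,
$$Q_2(x)\le(1+o(1))\,n\Big[p_L(d)\binom d2x^2+(dx)^3\Big].$$
Finally, $Q_2(n^{-0.6})=0$.
\end{itemize}
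\end{lem}

\begin{proof}
(i) Let $\phi(x)=x(1-e^{-zx/\mu})$, so that $0\le\phi'\le2$. Write $\sum_{v\in S}\phi(d_v)=\int_0^\infty\phi'(x)T_S(x)\,dx$ and split the integral at $n^{2/3}/\log n$. By (D2) and (D3), the sum is $(1+o(1))N\Psi_S(z)+O(n^{2/3}\log n)$. By \eqref{psi}, $N\Psi_S(z)\ge cn^{2/3+\eta/2}$. For $S=R$ the sum equals $\E V(z)$. For $S=L$ it is at most $e^{2\zeta}\E V^*(z)$, by concavity of $p\mapsto1-(1-p)^{d_v}$. Both variances are at most $\sum d_v^2=O(n^{4/3})$. Apply Chebyshev's inequality at the $O(\log n)$ points of a geometric grid of fixed ratio $1+u$. Monotonicity and $\Psi_S((1+u)z)\le(1+u)\Psi_S(z)$ cover the other values of $z$, and $u>0$ is arbitrary.

(ii) Treat the vertices of degree at least $y$ by a union bound and the others by Markov's inequality. Then \eqref{tails} gives $\P(V(m/n)\ge y)\le Cmy^{-1/2}$. Take $y=(m/2)^{2+\eta}$ and sum over $m=\omega,2\omega,4\omega,\dots$. For the second claim take $y=(2m)^{1.8}$. By (D3), the vertices of $L$ of degree at least $y$ own at least $cny^{-1/2}$ half-edges. The probability that none of these vertices is counted in $V^*(m/n)$ is at most $\exp(-cm^{0.1})$. Sum over the same values of $m$.

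(iii), (iv) These counts are sums of independent indicators. For $P_r$, consider the disjoint events that a given set of $r$ marks lies in $[0,x]$, the first of the other marks exceeds $\bar x$, and the rest exceed $x$. Since $1-e^{-x}\ge xe^{-x}$, each has probability at least $x^re^{-dx-\bar x}$.

A vertex counted in $Q_r(x)$ has at least $r$ of its first $d$ marks in $[0,x]$, which has probability at most $\binom drx^r$. If $r=2$ and its degree exceeds $d$, then at least three of its first $d+1$ marks lie there, which has probability at most $(dx)^3$.

So the expectations obey the stated bounds, and $\E Q_2(n^{-0.6})\to0$. Apply Chebyshev's inequality on a geometric grid of ratio $1+u$. The failure probabilities are $O(1/(nx^r))$ and sum to $O(1/\omega)$. Monotonicity finishes the proof as in (i).
\end{proof}

{\bf The competition between the sides.} We state the main estimate with explicit conditions, because Appendix \ref{appC} needs to know how $t_*$ depends on $d$.

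\begin{lem}\label{race}
Let $\beta\in(1,2)$ and $\delta\in(0,0.1]$ satisfy
\begin{equation}\label{gap}
(1-\delta)\lambda_R>1,\qquad(1+\delta)\lambda_L-1+2\delta\le(1-\delta)\beta\big((1-\delta)\lambda_R-1\big).
\end{equation}
Put $\zeta=\delta/100$, and let $0<t_*\le p_R(d)/2$ be such that:
\begin{itemize}
\item[(T1)] for large $n$, any $t_*n$ vertices on one side have total degree at most $\zeta N/3$;
\item[(T2)] $\Psi_R(z)\le(1+\zeta)a_R\sqrt z$ and $\Psi_L(z)\ge(1-\zeta)a_L\sqrt z$ for $z\le t_*$;
\item[(T3)] each of the following numbers is at most $\zeta$:
$$t_*^{\beta-1},\qquad\frac{d\,t_*^{1-\beta/2}}{\mu a_R},\qquad\frac{a_R}{a_L}t_*^{(\beta-1)/2},\qquad da_L\sqrt{t_*},\qquad(da_R)^3t_*^{\beta/2}.$$
\end{itemize}
Then whp the run lasts at least $t_*n$ steps, the pivots of these steps have degree at most $d$, and $j\le b(i):=n(i/n)^\beta$ for $n^{2/3}\le i\le t_*n$.
\end{lem}

\begin{proof}
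Take $\bar x=2\zeta$ and $\eta=(2-\beta)/100$, and assume \eqref{upper}, \eqref{lower} and the conclusions of Lemma \ref{static}. The two martingale estimates below are made without conditioning on these events.

For $i\le t_*n$, at least $(1-\zeta)N$ edges remain by (T1). So \eqref{upper} applies with $\theta=1-\zeta$, and $X_S\le(\zeta+o(1))N$ gives $x_R,x_L\le2\zeta$. Whp more than $p_R(d)n/2$ vertices of $R$ of initial degree $d$ have a cut mark above $2\zeta$. Hence an unmatched vertex with degree in $[1,d]$ always exists. This proves the first two claims, and \eqref{account} holds throughout.

{\bf Step 1: up to $i_0=n^{0.35}$.} Put $I=i+\omega^4$ and suppose that $j\le\sqrt I$. Then $z_R\le2\sqrt I/n$, and Lemma \ref{static}(ii) gives $Y\le I^{1+\eta}$. Thus $x_L\le2I^{1+\eta}/N\le n^{-0.6}$. By Lemma \ref{static}(iv), no vertex of $L$ has degree in $[1,d-2]$, and at most $CI^{1+\eta}$ have degree $d-1$.

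On the other side, $X_R\ge cI^{1.8}$. For $i\le\omega^4$ this follows from $s\ge\omega^{10}$. For larger $i$ we have $z_L\ge i/(2n)$, so $X_R\ge(i/2)^{1.8}-Y$. By \eqref{lower} and Lemma \ref{static}(iii), at least $cI^{1.8}$ unmatched vertices of $R$ have degree in $[1,d-1]$. The next step can be an $L$-step only if the least positive degree is $d-1$. Its conditional probability of being one is therefore at most $CI^{\eta-0.8}\le I^{-3/4}$.

Count only those $L$-steps whose conditional probability was at most $I^{-3/4}$ at the time. The expected count after $i$ steps is at most $5I^{1/4}$. Markov's inequality at dyadic values of $I$ shows that whp the count is at most $\sqrt I$ for all $i$. By induction, every $L$-step up to $i_0$ is counted. So $j\le n^{0.18}$ at step $i_0$.

{\bf Step 2: the stock of pivots in $R$.} Suppose that $i_0\le i\le t_*n$ and
\begin{equation}\label{hyp}
j\le\zeta i,\qquad Y\le2\zeta a_LN\sqrt t .
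\end{equation}
Then $z_L\ge(1-2\zeta)t$. Lemma \ref{static}(i), (T2) and \eqref{account} give $X_R\ge(1-7\zeta)a_LN\sqrt t$, so $x_R\ge x:=(1-8\zeta)a_L\sqrt t$. By (T3), $dx\le\zeta$. Lemma \ref{static}(iii) now gives $P_2(x)\ge(1-20\zeta)\lambda_Ri$. Hence
\begin{equation}\label{stock}
\text{at least }\big((1-\delta)\lambda_R-1\big)i\text{ unmatched vertices of $R$ have degree in }[1,d-2].
\end{equation}
In particular, the next pivot has degree at most $d-2$.

{\bf Step 3: from $i_0$ to $i_1=n^{2/3-2\eta}$.} Suppose that $j\le n^{1/3-\eta}$ has held so far. Lemma \ref{static}(ii) gives $Y\le n^{2/3-\eta}$, so \eqref{hyp} holds and $x_L\le Cn^{-1/3-\eta}$. Every pivot in $L$ after step $i_0$, including a possible next one, is counted in $Q_2(x_L)\le Cn^{1/3-2\eta}$. After the next step, $j\le n^{0.18}+Cn^{1/3-2\eta}<n^{1/3-\eta}$. So the bound persists up to $i_1$.

{\bf Step 4: from $i_1$ to $t_*n$.} Our choice of $\eta$ gives $b(i_1)\ge n^{1/3+\eta}$. Suppose that $j\le b(i)$ has held since $i_1$. Then $z_R\le(1+2\zeta)t^\beta$, and $t^\beta\ge n^{-2/3+\eta}$. By Lemma \ref{static}(i), (T2) and (T3),
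$$Y\le(1+4\zeta)a_RNt^{\beta/2},\qquad x_L\le(1+6\zeta)a_Rt^{\beta/2}.$$
By (T3), this implies \eqref{hyp}, and hence \eqref{stock}. Lemma \ref{static}(iv) and (T3) give
\begin{equation}\label{Q}
Q_2(x_L)\le\big((1+\delta)\lambda_L+2\zeta\big)b(i),\qquad Q_3(x_L)\le\zeta b(i).
\end{equation}
The second bound limits the number of $L$-steps whose pivot has degree below $d-2$. Call an $L$-step a \emph{tie} if its pivot has degree exactly $d-2$.

Suppose in addition that $j\ge(1-\delta)b(i)$. At least $j-n^{0.18}$ of the vertices counted in $Q_2(x_L)$ are former pivots. So at most $((1+\delta)\lambda_L-1+2\delta)b(i)$ unmatched vertices of $L$ have degree $d-2$. A tie is possible only if all the vertices in \eqref{stock} have degree $d-2$. By \eqref{gap} and the convexity of $b$, the conditional probability that the next step is a tie is at most
\begin{equation}\label{drift}
(1-\delta)\beta\,b(i)/i\le(1-\delta)\big(b(i+1)-b(i)\big).
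\end{equation}

Count the ties after $i_1$ whose conditional probability was at most the right side of \eqref{drift}, and subtract the compensator. The resulting martingale has variance at most $b(i)$ at step $i$. By Doob's inequality on dyadic ranges, whp its absolute value up to step $i$ is at most $\zeta b(i)$, for every $i\ge i_1$.

Suppose that $i\in(i_1,t_*n]$ is the first step at which $j>b(i)$. Let $i'\in[i_1,i)$ be the last earlier step at which $j<(1-\delta)b(i')$. It exists by Step 3. Then \eqref{Q} and \eqref{drift} give, at step $i$,
$$j\le(1-\delta)b(i')+1+(1-\delta)\big(b(i)-b(i')\big)+3\zeta b(i)<b(i).$$
This contradiction proves the lemma.
\end{proof}

To prove Theorem \ref{break}, we may take $\beta$ close to $2$, since this strengthens the conclusion. Then \eqref{gap} holds for small $\delta$, and so does its version with $L$ and $R$ exchanged. Conditions (T1)--(T3) hold for all small $t_*$, depending only on $(p_R,p_L)$, $\beta$ and $\delta$. For (T2), use \eqref{psi}. For (T1), note that for fixed $y$, any $tn$ vertices of $S$ have total degree at most
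\begin{equation}\label{ui}
n\big(ty+\E[D_S;D_S>y]+o(1)\big).
\end{equation}
Apply Lemma \ref{race} with the side that has more half-edges in the role of $R$, and then apply Lemma \ref{iid}.

\section{Proof of Theorem \ref{two}}\label{appC}

By Lemma \ref{iid}, it suffices to treat typical sequences. Put $\kappa=\min\{\epsilon,h_L\}/4$ and $\theta=\kappa/20$. Take any $h_R\le\kappa/3$ that is allowed in \eqref{family}. In this appendix, constants may depend on these parameters but not on $d$. We write $o_d(1)$ for a quantity bounded by a function of $d$ that tends to zero. The limit $n\to\infty$ is always taken first, with $d$ fixed.

We use Maurey's inequality \cite{Mau} in the following form. If a function of a uniform bijection between two sets of size $m$ changes by at most $a$ under a transposition, then it deviates from its mean by more than $y$ with probability at most $2\exp(-cy^2/(a^2m))$. The pairing model is such a bijection once the side with fewer half-edges is padded with dummies, and $m=(1+o(1))N$.

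{\bf Step 1: the leading side keeps its lead.} Let $g_S(z)=\E[Z_S(1-e^{-zZ_S/h_S})]$. A hub has degree $(1+O(1/d))\mu Z_S/h_S$, and small vertices contribute $O(\min\{z,1\}/d)$ to $\Psi_S(z)$. Hence
$$\Psi_S(z)=(1+O(1/d))\,g_S(z)\qquad\text{uniformly in }z>0 .$$
As in \eqref{psi}, $g_L(z)\sim\sqrt{\pi z/(3h_L)}$ and $g_R(z)\sim w\sqrt{\pi z/(3h_R)}$ as $z\to0$. So $c\sqrt z\le\Psi_S(z)\le C\sqrt z$ on $(0,1]$. As $d\to\infty$, the numbers $a_R,a_L$ have positive limits, $\lambda_R\to\infty$, and $\lambda_L/\lambda_R\to1$ by the choice of $w$.

For large $d$, Lemma \ref{race} therefore applies to either side with
$$\beta=3/2,\qquad\delta=0.1,\qquad t_*=d^{-5}.$$
Here (T1) follows from \eqref{ui} with $y=d^4$, which gives the bound $O(N/d)$. The last two numbers in (T3) are $O(d^{-3/2})$ and $O(d^{-3/4})$, and the first three also tend to zero.

\begin{lem}\label{lock}
Let $N_R-N_L\to\infty$, and let $\tau$ be the first step after which at most $\theta N$ edges remain. For large $d$, whp the following hold after step $\tau$:
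\begin{itemize}
\item[(a)] only $o_d(1)n$ small vertices of $L$ are matched, and so $\tau\le(h_L+o_d(1))n$;
\item[(b)] at most $(3\theta+o_d(1))n$ hubs of $L$ are unmatched;
\item[(c)] all but $o_d(1)n$ of the unmatched small vertices of $R$ have degree at most $(\theta+o_d(1))d$.
\end{itemize}
The same holds with $L$ and $R$ exchanged.
\end{lem}

\begin{proof}
A step removes $o(n)$ edges, so $(\theta+o(1))N$ edges remain after step $\tau$. By \eqref{upper}, $z_L$ and $x_R$ stay below a constant $\bar x\ge1$ until then. We use this $\bar x$ in the definition of $P_r$. A small vertex has a target mark below $\bar x$ with probability $O(1/d)$. So whp only $O(n/d)$ small vertices of $L$ become targets, and $k\le(h_L+O(1/d))n$.

We show by induction that, up to step $\tau$, we have $j\le d^{-7}n$ and all pivots have degree at most $d$. At $t=d^{-5}$, Lemma \ref{race} gives this with $j\le d^{-7.5}n$. Assume it after step $i=tn\le\tau$, where $t\ge d^{-5}$. Then $z_R\le Cd^{-7}$ and $z_L\ge t/2$. By Lemma \ref{static}(i) and \eqref{upper}--\eqref{account},
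\begin{equation}\label{rough}
Y\le CN(t/d+d^{-3.5}),\qquad dx_L\le C(t+d^{-2.5}),\qquad x_R\ge c\sqrt t .
\end{equation}
For the last bound, note that $x_L\le2\zeta$ and $Y\le CN\sqrt t/d$. We consider three ranges of $t$, each with its own value of $r$.
\begin{itemize}
\item For $t\le d^{-2.5}$ let $r=3$. Lemma \ref{static}(iii) gives $P_3(c\sqrt t)\ge cnd^3t^{3/2}\ge c\sqrt d\,i$.
\item For $d^{-2.5}<t\le d^{-1}$ let $r=8$. Likewise, $P_8(c\min\{\sqrt t,1/d\})\ge cn\min\{d^8t^4,1\}\ge c\sqrt d\,i$.
\item For $t>d^{-1}$ let $r=\lceil d^{1/4}\rceil$. The number of cut marks of a small vertex in $[0,cd^{-1/2}]$ is binomial with mean of order $\sqrt d$. With probability $1-o_d(1)$, the vertex has at least $r$ such marks and one above $\bar x$. So whp $P_r(cd^{-1/2})\ge(\sigma_R-o_d(1))n$. This exceeds $i$ because $h_L<\sigma_R$.
\end{itemize}
In each case the next pivot has degree at most $d-r$. The $L$-steps made in a given range, including a possible next one, are therefore counted in $Q_r(x)$, where $x$ is the bound on $x_L$ from \eqref{rough} at the top of that range. By Lemma \ref{static}(iv), after the next step
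$$j/n\le d^{-7.5}+Cd^{-7.5}+Cd^{-8}+\frac{2C^{\lceil d^{1/4}\rceil}}{\lceil d^{1/4}\rceil!}<d^{-7}.$$
This completes the induction and proves (a).

The unmatched hubs of $L$ have total initial degree at most $\theta N+X_L=(\theta+o_d(1))N$. Each has initial degree at least $d^2/3$, which gives (b).

A half-edge of $R$ with cut mark above $x_R$ has not been cut, so there are at most $\theta N+Y$ of them. By the law of large numbers, whp $e^{-x_R}\le\theta'$ for a deterministic $\theta'=\theta+o_d(1)$. The degree of a small vertex of $R$ is then at most its number of cut marks above $\log(1/\theta')$. These numbers are independent binomials with parameters $d$ and $\theta'$, and (c) follows.

With the sides exchanged, the proof uses $h_R<\sigma_L$ in place of $h_L<\sigma_R$.
\end{proof}

{\bf Step 2: the case $N_R>N_L$.} By Lemma \ref{lock}(b), at least $(h_L-3\theta-o_d(1))n$ hubs of $L$ are matched by step $\tau$. At most $(h_R+o_d(1))n$ of their partners are hubs. So at most $(\sigma_R-h_L+3\theta+h_R+o_d(1))n$ small vertices of $R$ are still unmatched.

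The remaining network is a uniform pairing. Small vertices own at most a fraction $(1+o_d(1))\sigma_L/(\theta d)$ of its half-edges in $L$. Hence a vertex of $R$ of degree at most $(\theta+o_d(1))d$ has a small neighbor in it with probability at most $1-e^{-\sigma_L}+o_d(1)$. By Maurey's inequality, the number of small vertices of $R$ with a small neighbor is whp within $o(n)$ of its conditional mean. This number bounds the number of matching edges between small vertices chosen after $\tau$.

Only $o_d(1)n$ such edges were chosen earlier, by Lemma \ref{lock}(a). Every other matching edge contains a hub. Using Lemma \ref{lock}(c), we obtain
$$\frac{|M_{KS}|}n\le h_L+h_R+(\sigma_R-h_L+3\theta+h_R)(1-e^{-\sigma_L})+o_d(1)\le m_-+\epsilon .$$

{\bf Step 3: two properties of the initial network.} This step is valid for either sign of $N_R-N_L$. Let $A$ be a set of small vertices of $R$ and $B$ a set of hubs of $L$. The number $e(A,B)$ of edges between them is hypergeometric, with at most $dn$ draws and mean at least $d|A||B|/(4n)$. By Hoeffding's inequality \cite{Hoe}, it falls below its mean by more than $2\sqrt d\,n$ with probability at most $e^{-8n}$. There are at most $4^n$ pairs $(A,B)$. So whp
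\begin{equation}\label{mix}
e(A,B)\ge\frac{d|A||B|}{4n}-2\sqrt d\,n\qquad\text{for all such }A,B.
\end{equation}
In particular, if $e(A,B)=0$, then one of the two sets has size $o_d(1)n$. Apply this to the vertices left unmatched by a maximal matching $M$. If $M$ has $y$ edges between small vertices, then
\begin{equation}\label{maximal}
|M|\ge\min\{\sigma_Rn,\ h_Ln+y\}-o_d(1)n .
\end{equation}

Next, let $W$ be the set of small vertices $v\in R$ that have a small neighbor $u_v$ whose only small neighbor is $v$. As $n\to\infty$, a given small vertex of $R$ lies in $W$ with probability tending to $1-(1-q)^d$, where $q=(\sigma_Ld/\mu)(1-\sigma_Rd/\mu)^{d-1}$. A transposition changes $|W|$ by $O(d)$. So whp
\begin{equation}\label{W}
|W|/n=\sigma_R\big(1-\exp(-\sigma_Le^{-\sigma_R})\big)+o_d(1).
\end{equation}
The edges $\{u_v,v\}$ form a matching. Extending it to a maximal one and using \eqref{maximal} gives $|M^*|\ge(m_+-o_d(1))n$. Counting the vertices of $R$ of positive degree gives $|M^*|\le(\sigma_R+\epsilon)n$.

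{\bf Step 4: the case $N_L>N_R$.} Use Lemma \ref{lock} with the sides exchanged, so that $\tau\le(h_R+o_d(1))n$. Call a small vertex of $L$ \emph{light} if, after step $\tau$, it is matched or has degree at most $2\theta d$. All but $o_d(1)n$ small vertices of $L$ are light. Let $\tau'\ge\tau$ be the first step after which one of the following holds:
\begin{itemize}
\item[(A)] no unmatched light vertex has positive degree;
\item[(B)] fewer than $\kappa n$ small vertices of $R$ are unmatched;
\item[(C)] more than $\kappa n$ hubs of $L$ are matched.
\end{itemize}
If (B) holds at $\tau'$, then $|M_{KS}|\ge(\sigma_R-2\kappa)n$ and we are done. Otherwise, at least $\kappa n$ small vertices of $R$ are unmatched at $\tau'$. So are at least $\kappa n$ hubs of $L$, since $h_L\ge4\kappa$.

Every pivot chosen in $(\tau,\tau']$ has degree at most $2\theta d=\kappa d/10$. Let $A$ consist of those pivots that are small vertices of $R$, and let $B$ consist of the hubs of $L$ unmatched at $\tau'$. Then $e(A,B)\le\kappa d|A|/10$, and \eqref{mix} forces $|A|=o_d(1)n$. In the same way, using the small vertices of $R$ unmatched at $\tau'$, only $o_d(1)n$ of these pivots are hubs of $L$.

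A hub of $L$ that is matched at $\tau'$ was matched by step $\tau$, or to a hub of $R$, or in a step with one of these $o_d(1)n$ pivots. So at most $(2h_R+o_d(1))n<\kappa n$ hubs of $L$ are matched. Thus (C) fails at $\tau'$, and (A) holds.

Suppose that $v\in W$ is unmatched at $\tau'$ and $u_v$ is light. By (A), $u_v$ is matched, and its partner must be a hub of $R$. The vertices $u_v$ are distinct, so at most $(h_R+o_d(1))n$ vertices of $W$ are unmatched at $\tau'$. At most $\kappa n$ are matched to hubs. Hence $M_{KS}$ has at least $|W|-2\kappa n$ edges between small vertices. Since $M_{KS}$ is maximal, \eqref{maximal} and \eqref{W} give $|M_{KS}|\ge(m_+-\epsilon)n$.

\section{Proof of Theorem \ref{vertex}}\label{appD}

Take the family \eqref{family} with $\sigma_L=\log2$ and $h_L=\sigma_R/2$. Choose $\sigma_R$ and the accuracy in Theorem \ref{two} so that the two outcomes have ratio at most $3/4+\epsilon/2$ and at least $1-\epsilon/2$ to the maximum.

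Choose degrees with $T_S(x)=\lfloor n\P(D_S\ge x)\rfloor$ for all integers $x\ge1$. Then $N_S=\sum_xT_S(x)=\mu n-O(n^{2/3})$. Add $|N_R-N_L|$ to the largest degree on the side with the smaller total. The resulting sequences are typical and have $N_L=N_R$. For every sufficiently large $K$, both sides contain vertices of degree $K$ once $n$ is large.

If $u\in L$ has degree $K$, then $G-u$ is exactly the pairing model with $d_u$ replaced by zero. Its degree sequences are typical, uniformly in $K$, and $N_R-N_L=K$. Also $|M^*(G)|-|M^*(G-u)|\in\{0,1\}$.

Suppose that, for arbitrarily large $K$, the bound for $G-u$ failed with probability above $\epsilon/2$ for infinitely many $n$. We could then pass to a subsequence along which $K\to\infty$ and $n\to\infty$, contradicting Theorem \ref{two}. The same argument applies to $G-v$. So every sufficiently large $K$ has the required property.

\section{Proof of Theorem \ref{simple}}

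Apply Theorem \ref{two} with the values \eqref{numbers} and $\epsilon=0.001$. Let $H$ be the pairing model on typical sequences with $N_L=N_R$, built as in Appendix \ref{appD}. Choose an even $\Delta\ge d^2$ so large that the vertices of degree above $\Delta$ have total degree at most $\nu'n$, where $\nu'=\min\{\nu/3,1/d\}$.

Form $H_R$ from $H$ as follows. Remove all edges at the vertices of $L$ of degree above $\Delta$. Split each vertex of $R$ of degree above $\Delta$ into vertices with between $\Delta/2$ and $\Delta$ half-edges, by a partition fixed in advance. Isolated vertices, of which there are enough, hold the new pieces. Form $H_L$ in the same way with the sides exchanged. Both networks have degrees at most $\Delta$, and they differ in at most $2\nu'n$ edges.

The network $H_R$ is a pairing model whose surplus $s\to\infty$ is the total degree removed from $L$. Its degree sequences are not typical, so we check that the proofs in Appendices \ref{appB} and \ref{appC} still apply. Define $V,V^*,P_r,Q_r$ from the original sequences, so that Lemma \ref{static} is unchanged.
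\begin{itemize}
\item The bounds \eqref{upper} and \eqref{lower} use only that each side has at most $(1+o(1))N$ half-edges.
\item Splitting can only lower the total degree of the targets in $R$ below $V(z_R)$, so $Y$ remains an upper bound. The removed vertices contribute at most $s$ to $V^*$, and this is covered by the term $+s$ dropped in \eqref{account}. So \eqref{account} holds.
\item The small vertices are unchanged, and $L$ has only lost vertices. So $P_r$ and $Q_r$ give the same bounds as before.
\item In Lemma \ref{race}, at least $(1-2\zeta/3-o(1))N-\nu'n\ge(1-\zeta)N$ edges remain.
\item In Appendix \ref{appC}, the number of hubs on each side changes by $O(n/d)$. Every hub still has at least $d^2/3$ half-edges, and the padded bijection still has size $(1+o(1))N$.
\end{itemize}
These are the only places where the degree sequences enter, apart from the maximum degree being $o(n)$. The same checks apply to $H_L$. Averaging over the choices of the algorithm, whp
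$$f(H_R)\le(m_-+0.002)n,\qquad f(H_L)\ge(m_+-0.002)n .$$

A bipartite pairing model with bounded degrees and order $n$ edges has no parallel edges with probability bounded away from zero \cite{Jan}. Here we regard the dummies as vertices of degree one. Let $\mathcal A$ be the set of pairings of $H$ for which $H_R$ has no parallel edges and satisfies the first bound. Let $\mathcal B$ be the corresponding set for $H_L$ and the second bound. Both sets have probability bounded away from zero.

Apply Maurey's inequality to the transposition distance from $\mathcal A$. It shows that some pairing in $\mathcal A$ and some pairing in $\mathcal B$ are $O(\sqrt n)$ transpositions apart. Let $G$ be the network $H_R$ of the first, and $G'$ the network $H_L$ of the second. They differ in at most $2\nu'n+O(\sqrt n)\le\nu n$ edges, and
$$f(G')-f(G)\ge(m_+-m_--0.004)n\ge0.08\,n .$$

\end{document}
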